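\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newenvironment{Proof}{\noindent\textbf{Proof: }}{\hspace{\stretch{1}}$\square$\medskip}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Exponentially Rare Churn Breaks Stratification\\
\large Random Initiatives on Large Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When peers agree on a global ranking, the stable $b$-matching of a random acceptance graph is stratified: mates have almost the same rank. We ask whether a running network looks like this matching. The acceptance graph is Erd\H{o}s--R\'enyi with mean degree $d$, every acceptable pair is probed at rate $1$, and every peer churns at rate $\delta$. The number of peers tends to infinity first, and $d$ is then taken large.

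For each fixed $b$, we prove that the tolerable churn rate is $e^{-\Theta(d)}$. If $\delta\le e^{-11d}$, the steady state is close to the stable matching. If $e^{-cd}\le\delta\le cd$, where $c=c(b)>0$, a constant fraction of the peers have a free slot and a constant fraction of the collaborations span a constant fraction of the ranking.

For $b=1$ we determine what replaces the stable matching. For all churn rates with $e^{-o(d)}\le\delta=o(d)$, the steady state has the same self-similar fluid limit. In this limit the ratio between the ranks of mates has a power-law tail, and between $15\%$ and one third of the peers are unmatched.
\end{abstract}

\noindent\textbf{Keywords:} P2P, stable matching, stratification, churn, better-response dynamics, fluid limit, BitTorrent

\section{Introduction}

\paragraph{Motivation}
Gai, Mathieu, Reynier and de Montgolfier~\cite{gai} modelled the Tit-for-Tat policy of BitTorrent~\cite{cohen} as a stable $b$-matching problem with a global ranking. Their explanation of \emph{stratification}, the tendency of similar peers to work together, has two steps. The first is static. If each of $n$ peers knows about $d$ others, then mates in the unique stable configuration are about $n/d$ positions apart. For $b=1$ the exact fluid limit was later obtained by Mathieu, Postelnicu and Reynier~\cite{mpr}. The second step is dynamic: a network whose peers come and go should stay near the stable configuration. This step is what makes the first one relevant. It is supported in~\cite{gai} by simulations, in which the disorder is roughly proportional to the churn rate, and its proof is left open.

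Other results point in the same direction. Without churn, random blocking-pair dynamics converge in polynomial expected time under a global ranking (Ackermann et al.~\cite{ack}; see also Mathieu~\cite{mathieu}). Rudov~\cite{rudov} shows that recovery from a small perturbation can take exponential time in other markets, but common rankings belong to his fast class. In a fixed market, vanishing noise selects stable matchings (Jackson and Watts~\cite{jw}). In a search model where only singles meet, equilibria converge to the stable matching as frictions vanish, provided that it is unique (Lauermann and N\"oldeke~\cite{ln}). Closest to our mechanism are economic models in which matched agents keep searching. Burdett, Imai and Wright~\cite{biw} show that such search can make instability self-fulfilling, and Bartolucci and Monz\'on~\cite{bm} study the sorting that it produces. To our knowledge, neither the amount of churn that a large ranked network can sustain nor its state beyond that amount was known.

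\paragraph{Contribution}
We answer these questions for \emph{random initiatives}, the strategy that \cite{gai} associates with BitTorrent, in the version where all acceptable pairs are probed at the same rate. We use the scaling of \cite{gai,mpr}: the acceptance graph is Erd\H{o}s--R\'enyi and $n\to\infty$ with $d$ fixed. Our results concern large $d$.

First, we show that the second step fails for every fixed number of slots, unless churn is exponentially rare in $d$ (Theorem~\ref{thm:threshold}). Even if a typical peer stays long enough to probe each of its neighbours $e^{cd}$ times, a constant fraction of the collaborations join peers that are $\Omega(n)$ positions apart. The cause is a cascade. An abandoned peer does not go straight to its next stable mate. It passes through several temporary mates and abandons each of them in turn.

Second, for one slot per peer, we find the fluid limit of the steady state (Theorem~\ref{thm:fluid}). It is the same for all churn rates $\delta$ with $e^{-o(d)}\le\delta=o(d)$, and it is not the stable configuration. When $\delta$ is exponentially small, a top layer of peers is stable and the same limit law starts below that layer.

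\paragraph{Roadmap}
Section~\ref{sec:model} gives the model and Section~\ref{sec:steady} constructs its steady state. The churn threshold is proved in Section~\ref{sec:threshold} and the fluid limit in Section~\ref{sec:fluid}. Section~\ref{sec:bt} returns to BitTorrent, and Section~\ref{sec:conclusion} lists what remains open.

\section{Model}\label{sec:model}

There are $n$ peers. Their \emph{ranks} are independent and uniform in $[0,d]$, and smaller is better. A peer of rank $x$ thus has about $xn/d$ peers above it. Each pair is \emph{acceptable} with probability $d/n$, independently. A \emph{configuration} is a set of acceptable pairs, called collaborations, in which each peer has at most $b$ mates. An acceptable pair outside the configuration is \emph{blocking} if each of its two peers has a free slot or prefers the other to its worst mate. Exactly one configuration has no blocking pair~\cite{gai}; it is called \emph{stable}.

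\paragraph{Initiatives}
Each pair carries a Poisson clock of rate $1$. When the clock of a blocking pair rings, its peers become mates, and a peer that now has $b+1$ mates drops the worst one. This is the random initiative of \cite{gai}, except that a peer acts at a rate proportional to the length of its acceptance list.

\paragraph{Churn}
Each peer carries a Poisson clock of rate $\delta>0$. When it rings, the peer \emph{churns} and loses all its mates. The intervals between these rings are its \emph{sessions}. All clocks are independent. Our results hold for both of the following variants.
\begin{description}
\item[reconnection] The peer comes back at once with the same acceptance list. The stable configuration never changes.
\item[replacement] A newcomer of the same rank takes its place, and the acceptability of all its pairs is drawn afresh.
\end{description}
A peer takes on average $d/2$ initiatives per unit of time. So $\delta=o(d)$ means that a session contains many initiatives.

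Given the ranks (and the graph, under reconnection), the system is a finite Markov chain with a state that is reachable from all others. Its unique stationary law is the \emph{steady state}. We study the limits as $n\to\infty$ of the following expectations in the steady state:
\begin{itemize}
\item $\varphi$, the fraction of peers that have a free slot;
\item $\beta$, the number of blocking pairs divided by $nd/2$;
\item $\Lambda_\eps$, the number of collaborations whose ranks differ by at least $\eps d$, divided by $n$;
\item $\Delta$, the number of pairs on which the configuration differs from the stable configuration of the current graph, divided by $n$.
\end{itemize}
The letters $c$ and $C$ denote positive constants that depend only on $b$ and may change from line to line.

\section{Existence and basic properties of the limiting steady state}\label{sec:steady}

\subsection{The limit tree}

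A peer is \emph{open at level $y$} if it has fewer than $b$ mates of rank less than $y$. It is then open at all smaller levels. A \emph{spell at level $y$} is a maximal time interval, within one session, during which the peer is open at that level. Two acceptable peers are mates or form a blocking pair exactly when each is open at the rank of the other. With clocks defined on the whole time axis, the dynamics obey the following rule.
\begin{quote}
(R) Peers $p$ and $q$ are mates at time $t$ iff their pair was acceptable at its last ring $s\le t$, and $[s,t]$ lies in a spell of $p$ at the rank of $q$ and in a spell of $q$ at the rank of $p$.
\end{quote}
The rule refers only to pairs with a smaller sum of ranks. By induction it defines a stationary process, which is the steady state. In particular, collaborations among peers of rank at most $r$ are not affected by the other peers.

We pass to the local limit as in the objective method~\cite{as}. Under reconnection, take a root of rank $x$, and give each vertex children whose ranks form a Poisson process of rate $1$ on $[0,\infty)$. Vertices and edges carry independent clocks. Under replacement, the vertices are sessions, and the root is represented by all its sessions. Let $\nu$ be the intensity measure of the sessions of one peer. The children of a session $J$ form a Poisson process of pairs (rank $z$, session $J'$) with intensity $\mathrm{d}z\,\nu(\mathrm{d}J')$, restricted to $J'\cap J\ne\emptyset$. Such an edge is acceptable during $J\cap J'$. The sessions containing a given time have $\nu$-mass $1$, so the acceptance graph at a fixed time has the same law in both variants.

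Unfolding (R) from a pair $e_0$ produces \emph{chains} $e_0,\dots,e_k$. At each step one endpoint is kept, and the other is replaced by a better neighbour of the kept one. In a tree each step brings in a new vertex. Every pair reached lies on a path $v_0v_1v_2\dots$ that starts with $e_0$ and has $v_{i+2}$ better than $v_i$ for all $i$. We count such paths as in~\cite{no}. If the ranks of $e_0$ are at most $r$, the expected number with $k$ new vertices is at most $2r^k/(\lfloor k/2\rfloor!\,\lceil k/2\rceil!)$ under reconnection. Under replacement this is multiplied by $O(3^k)$, because
\[
\int_{J'\cap J\neq\emptyset}(1+\delta|J'|)\,\nu(\mathrm{d}J')=3+2\delta|J|\le 3(1+\delta|J|).
\]
Both bounds are summable in $k$. So (R) has a unique solution on the tree, and the status of a pair depends on a finite subtree. The same holds for the stable configuration, which contains a pair iff each endpoint has fewer than $b$ better stable mates.

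By the usual Poisson approximation, neighbourhoods of bounded depth in the finite system converge in total variation to those of the tree restricted to ranks in $[0,d]$. All the quantities that we count at a peer are bounded by one plus its degree. Their expectations therefore converge to their values on the tree.

\subsection{Spells and offers}

Let $F_s(x,y)$ be the probability that $[0,s]$ lies in a spell at level $y$ of a root of rank $x$. Put
\[
S(x,y)=F_0(x,y),\qquad B(x,y)=\int_0^y S(z,x)\dd z .
\]
Thus $S(x,y)$ is the probability of being open at level $y$, and it is nonincreasing in $y$.

The spells at level $x$ of a child of the root depend only on the subtree of that child. The child is \emph{available} when it is acceptable and open at level $x$. It makes an \emph{offer} when its edge to the root rings while it is available. Both variants have the following property, by construction.
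\begin{quote}
(P) Given the churn clock of the root, its children, with their subtrees and edge clocks, form a Poisson process. The edge clocks are independent of the subtrees. For every $t$, the children that are available at time $t$ and whose spell contains $[t,t+s]$ have rank intensity $F_s(z,x)\dd z$.
\end{quote}
So the number of available children of rank less than $y$ is Poisson with mean $B(x,y)$, and they make offers at mean rate $B(x,y)$.

We use the Mecke formula \cite[Theorem~4.1]{lp}: for a Poisson process $\Pi$ with intensity $\mu$ and $f\ge0$, one has $\E\sum_{\xi\in\Pi}f(\xi,\Pi\setminus\{\xi\})=\int \E f(\xi,\Pi)\,\mu(\mathrm{d}\xi)$. The two spells in (R) depend on disjoint subtrees. Hence the ranks of the mates of the root have the symmetric density
\begin{equation}\label{eq:m}
m(x,y)=\int_0^\infty e^{-s}F_s(x,y)F_s(y,x)\dd s ,
\end{equation}
with $\int m(x,y)\dd y\le b$. Blocking pairs have density $S(x,y)S(y,x)-m(x,y)$.

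A spell at level $y$ can end only by churn or by an offer from a child of rank less than $y$. This gives
\begin{equation}\label{eq:Flow}
F_s(x,y)\ge S(x,y)-s\bigl(\delta+B(x,y)\bigr).
\end{equation}
Finally, we count the slots that the peers of rank at most $r$ do not fill among themselves, and the peers that have such a slot:
\[
X(r)=\int_0^r\Bigl(b-\int_0^r m(x,y)\dd y\Bigr)\dd x,\qquad Y(r)=\int_0^rS(x,r)\dd x .
\]
The function $X$ is continuous, $Y\le X\le bY$, and $\varphi=Y(d)/d$.

\subsection{A balance inequality}

Many open peers create many collaborations. Each of these must end, and its end frees a slot.

\begin{Lem}\label{lem:balance}
Let $I$ be an interval of ranks with right endpoint $r$, and let $z\ge r$. If $B(x,z)\le M$ for all $x\in I$, then
\[
M\int_I S(x,z)\dd x\ \ge\ \frac12\Bigl(\int_IS(x,r)\dd x\Bigr)^2-\Bigl(\frac b2+\sqrt M\Bigr)|I| .
\]
\end{Lem}

\begin{Proof}
Consider a finite system with $d\ge z$. For a peer $p$ with rank in $I$, let $N_p$ be its number of mates of rank less than $z$. Collaborations inside $I$ are created at a rate equal to the expected number of blocking pairs inside $I$. By stationarity they are destroyed at the same rate. In each destruction some endpoint $p$ loses its mate without gaining one, which lowers $N_p$ by one. By stationarity again, $N_p$ has equal mean rates of decrease and increase. It increases only when $p$ is open at level $z$ and receives an offer from a peer of rank less than $z$.

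Divide by $n/d$ and let $n\to\infty$. With $V$ the number of available children of rank less than $z$ of a root of rank $x$, we get
\[
\frac12\iint_{I^2}\bigl(S(x,y)S(y,x)-m(x,y)\bigr)\dd x\dd y
\le\int_I\E\bigl[V\,\mathbf 1\{\text{root open at level }z\}\bigr]\dd x .
\]
The left side is at least $\frac12(\int_IS(x,r)\dd x)^2-\frac b2|I|$. Since $V$ is Poisson with mean at most $M$, the expectation on the right is at most $MS(x,z)+\E|V-\E V|\le MS(x,z)+\sqrt M$.
\end{Proof}

\section{Churn threshold in constant \texorpdfstring{$b$}{b}-matching}\label{sec:threshold}

\subsection{Main result}

\begin{Thm}\label{thm:threshold}
For every $b\ge1$ there are $c,C,d_0>0$ such that the following holds for all $d\ge d_0$, under reconnection and under replacement.
\begin{enumerate}
\item[(i)] If $\delta\le e^{-11d}$, then $\Delta\le e^{-d}$. Moreover $\varphi$ and $\eps\Lambda_\eps$ are at most $C(\log d)/d$, for all $\eps\in(0,1]$.
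\item[(ii)] If $e^{-cd}\le\delta\le cd$, then each of $\varphi$, $\beta$, $\Lambda_c$ and $\Delta$ is at least $c$.
\end{enumerate}
\end{Thm}

Let $\psi(t)$ be the probability that a Poisson variable of mean $t$ is less than $b$. It is decreasing, and $\psi(t)\le Ce^{-t/2}$.

\subsubsection*{Proof of Theorem~\ref{thm:threshold}(i)}

\emph{The stable configuration is stratified.} We mark its quantities with a star. The root has $b$ stable mates better than $r$ iff at least $b$ of its children better than $r$ are open at its rank. For $x\le r$ this gives
$S^*(x,r)=\psi\bigl(\int_0^rS^*(z,x)\dd z\bigr)\le\psi(Y^*(r))$.
Hence $Y^*(r)\le r\psi(Y^*(r))$, and
\begin{equation}\label{eq:static}
X^*(r)\le bY^*(r)\le C\log(2+r).
\end{equation}
A collaboration with ranks $x<y$ contributes to $X^*(r)$ for every $r\in(x,y)$. So $\eps\Lambda^*_\eps\le d^{-2}\int_0^dX^*(r)\dd r$. Thus $\varphi^*$ and $\eps\Lambda_\eps^*$ are at most $C(\log d)/d$.

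\emph{Every error comes from a recent churn event.} Let $\mathcal C^*$ be the stable configuration of the acceptance graph at time $0$. A pair of that graph is \emph{wrong} at time $t\le0$ if its status at time $t$ differs from its status in $\mathcal C^*$. It is \emph{disturbed} when an endpoint churns or, under replacement, when an endpoint loses from its acceptance list a peer better than the other endpoint.

Suppose that $e$ is wrong at time $t$, that $s\le t$ is its last ring, and that $e$ is not disturbed during $[s,0]$. If $e\in\mathcal C^*$, then by (R) an endpoint has $b$ better mates at some time in $[s,t]$. They all belong to the graph at time $0$, and they are not all stable mates. If $e\notin\mathcal C^*$, then an endpoint has $b$ better stable mates, and one of them is missing at time $t$. In both cases a pair that follows $e$ in a chain is wrong at some time in $[s,t]$.

Let $e_0$ have ranks $x,y$ and be wrong at time $0$. Iterating, we find a chain $e_0,\dots,e_k$ of the graph at time $0$ such that $e_k$ is disturbed during $[s_{k+1},0]$. Here $s_0=0$ and $s_{i+1}$ is the last ring of $e_i$ before $s_i$; indeed, by induction, the time at which $e_i$ is found wrong is at least $s_i$. We have $\E|s_{k+1}|=k+1$. Given the graph at time $0$ and the pair clocks, $e_k$ is disturbed during $[-t,0]$ with probability at most $\delta(2+x+y)t$. The expected number of chains that replace the first coordinate $i$ times and the second $j$ times is $\binom{i+j}{i}\frac{x^iy^j}{i!\,j!}$. Since $(i+j+1)\binom{i+j}{i}\le4^{i+j}$,
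\begin{equation}\label{eq:wrong}
\mathbb P(e_0\text{ is wrong at time }0)\le\delta(2+x+y)e^{4(x+y)}\le2\delta e^{5(x+y)} .
\end{equation}
Integration gives $\Delta\le\delta e^{10d}$. The other claims follow from $\varphi\le\varphi^*+2\Delta$ and $\Lambda_\eps\le\Lambda^*_\eps+\Delta$. \hfill$\square$

\subsection{Cascades of short offers}\label{sec:cascade}

The main step towards part (ii) is that a stratified region amplifies perturbations. In this subsection we fix $\ell$ and $R$ such that
\begin{equation}\label{eq:hyp}
\ell\ge\max(1,\delta)\qquad\text{and}\qquad X(r)\le\ell\quad\text{for all }r\le R .
\end{equation}
For $y\le z\le R$ this implies
\begin{equation}\label{eq:cons}
B(z,y)\le\ell,\qquad B(y,z)\le\ell+z-y,\qquad\int_y^z\bigl(1-S(v,y)\bigr)\dd v\le\ell .
\end{equation}
The first two bounds follow from $Y(y)\le\ell$. For the third, $1-S(v,y)\le\int_0^ym(v,x)\dd x$, and $\int_0^y\int_y^zm(x,v)\dd v\dd x\le X(y)$.

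Choose a constant $K\ge20$ with $\psi(K/160)\le1/10$, and put
\[
w=K\ell,\qquad\theta=\frac1{40\ell},\qquad U=S-F_\theta,\qquad u(z)=\int_0^{(z-w)^+}U(y,z)\dd y .
\]
Thus $u(z)$ is the rate at which a peer of rank $z$ receives \emph{short offers}: offers from peers better by at least $w$, whose spell ends within time $\theta$. By \eqref{eq:cons}, $u\le\ell$ on $[0,R]$.

Call a rank $y$ \emph{good} if $S(y,(y-w)^+)\ge9/10$. For $y\in[a,a+w]\subset[0,R]$ we have $S(y,(y-w)^+)\ge S(y,a)$. By \eqref{eq:cons}, the ranks in this interval that are not good have measure at most $10\ell\le w/2$.

\begin{Lem}\label{lem:cascade}
Assume \eqref{eq:hyp}, and let $y+w\le z\le R$. Then
\begin{align}
F_\theta(y,z)&\le\psi\Bigl(\frac{z-y}{160\ell}\Bigr),\label{eq:Fup}\\
U(y,z)&\ge\frac{\max\bigl(\delta,\ u(y)\mathbf 1\{y\text{ is good}\}\bigr)}{50(z-y)} .\label{eq:cascade}
\end{align}
\end{Lem}

\begin{Proof}
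Let the root have rank $y$. Note that $U(y,z)$ is the probability that it is open at level $z$ at time $0$ and that this spell ends by time $\theta$.

\emph{Ending the spell.} Call a child \emph{steady} if it is available at time $0$, its spell contains $[0,\theta]$, and its edge rings in $(0,\theta]$. Let $E_1$ be the event that at least $b$ steady children have rank less than $z$. On $E_1$, the interval $[0,\theta]$ is not in a spell of the root at level $z$. Otherwise (R) would make all these children its mates at time $\theta$. By \eqref{eq:Flow} and \eqref{eq:cons},
\[
\int_y^zF_\theta(v,y)\dd v\ge(z-y)(1-2\theta\ell)-\ell\ge\frac{z-y}2 .
\]
As $1-e^{-\theta}\ge\theta/2$, the number of steady children of rank less than $z$ is Poisson with mean at least $(z-y)/(160\ell)$. This proves \eqref{eq:Fup}, and also $\mathbb P(E_1)\ge9/10$.

Put $\tau=1/(20(z-y))$, so that $\tau\le1/(400\ell)\le\theta$. Let $E_2$ be the event that no child of rank less than $z$ makes an offer during $[-\tau,0]$. It fails with probability at most $\tau B(y,z)\le1/10$. By (P), the bounds for $E_1$ and $E_2$ also hold given the churn clock of the root.

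\emph{Starting the spell by churn.} If the root churns during $[-\tau,0]$ and $E_2$ holds, then it is open at level $z$ at time $0$. Hence $U(y,z)\ge\frac8{10}(1-e^{-\delta\tau})\ge\frac25\delta\tau$, which is the first bound in \eqref{eq:cascade}.

\emph{Starting the spell by a short offer.} Let $y>w$ be good; for $y\le w$ we have $u(y)=0$. Call a child a \emph{trigger} if
\begin{itemize}
\item its rank is less than $y-w$;
\item it is available at the last ring $t<0$ of its edge;
\item that spell ends at a time $t'\in[-\tau,0]$ with $t'-t\le\theta$.
\end{itemize}
The time $t$ has density $e^t$. By (P), the intensity of the residual length $t'-t$ does not depend on $t$, and it gives mass $u(y)$ to $(0,\theta]$. For each residual length, $t$ ranges over a subinterval of $[-2\theta,0]$ of length $\tau$. So the mean number $\mu$ of triggers does not depend on the churn clock of the root, and
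\[
e^{-2\theta}\tau u(y)\le\mu\le\tau u(y)\le1/400 .
\]
Let $E_3$ be the event that $[-2\theta,0]$ lies in a spell of the root at level $y-w$. By \eqref{eq:Flow} and \eqref{eq:cons}, $\mathbb P(E_3)\ge9/10-4\theta\ell=8/10$. Let $E$ be the event that $E_1,E_2,E_3$ hold and there is no trigger. Then $\mathbb P(E)\ge1/2$.

Take an outcome in $E$ and add one trigger, of rank $x$. The spells of the root at level $x$ depend only on its churn clock and its children of rank less than $x$, so they do not change. By $E_3$ and (R), the trigger is a mate of the root on $[t,t')$ and leaves it at time $t'$. The root then has a free slot. No child of rank less than $z$ makes an offer during $[t',0]$, by $E_2$ and the choice of $t$. So the root is open at level $z$ at time $0$. The event $E_1$ still holds, so this spell ends by time $\theta$.

By the Mecke formula, the outcomes with exactly one trigger, whose removal leaves an outcome in $E$, have probability $\mu\,\mathbb P(E)$. Therefore $U(y,z)\ge\mu/2\ge\frac25\tau u(y)$.
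\end{Proof}

The kernel $1/(z-y)$ in \eqref{eq:cascade} is not integrable at infinity. This makes the cascade supercritical, however small the constant in front of it.

\begin{Lem}\label{lem:growth}
Assume \eqref{eq:hyp}. If $u\ge\eps>0$ on an interval $[a,a+w]\subset[0,R]$, then
$R\le a+C\ell\log(2\ell/\eps)$.
\end{Lem}

\begin{Proof}
Let $u_k$ be the infimum of $u$ on $[a+kw,a+(k+1)w]$, for those $k\ge0$ for which this block lies in $[0,R]$. At least half of each block is good. Integrating \eqref{eq:cascade} over the good ranks of earlier blocks gives
\[
u_k\ge\sum_{j=2}^k\frac{u_{k-j}}{100(j+1)} .
\]
Choose $N$ with $\sum_{j=2}^N\frac1{100(j+1)}\ge2$. Then $u_2,\dots,u_{N+1}$ are at least $\eps/(100(N+2))$, and each later term is at least twice the minimum of the $N$ terms before it. For $k\ge2$ we obtain
$\ell\ge u_k\ge2^{\lfloor(k-2)/N\rfloor}\eps/(100(N+2))$.
So there are at most $C\log(2\ell/\eps)$ blocks.
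\end{Proof}

\subsection{From cascades to macroscopic disorder}

A cascade started by churn grows until it destroys stratification at width $\ell$. The resulting disorder then starts a cascade at width $2\ell$, and so on.

\begin{Prop}\label{prop:linear}
There are $c,C>0$ such that $Y(r)\ge cr$ for all $\delta>0$ and all
$r\ge C\bigl(1+\delta+\log^+(1/\delta)\bigr)$.
\end{Prop}

\begin{Proof}
Let $T(\ell)=\inf\{r:X(r)>\ell\}$. If $\ell\ge\max(1,\delta)$, then \eqref{eq:hyp} holds for every finite $R\le T(\ell)$.

\emph{The first cascade.} If $R\ge3w$, then \eqref{eq:cascade} gives $u\ge\delta/150$ on $[2w,3w]$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:first}
T(\ell)\le C\ell\log(300\ell/\delta)\qquad\text{for }\ell\ge\max(1,\delta).
\end{equation}
In particular $T$ is finite everywhere, and $X(T(\ell))=\ell$ by continuity.

\emph{Doubling.} We claim that there are constants $\ell_0\ge1$ and $C_1$ such that
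\begin{equation}\label{eq:double}
T(\ell)\le T(\ell/2)+C_1\ell\qquad\text{for }\ell\ge\max(\ell_0,\delta).
\end{equation}
Since $\psi$ decays exponentially, we can choose a constant $L\ge2K$ with
\[
\int_{L/2}^\infty\psi(t/160)\dd t\le\eta,\qquad\text{where }\eta=\frac1{512\,b^2L}.
\]
Put $r=T(\ell/2)$ and $R=T(\ell)$. We may assume that $R\ge r+2L\ell$. For $L\ell/2\le z\le R$, inequality \eqref{eq:Fup} gives
\begin{equation}\label{eq:uS}
u(z)\ge\int_0^{z-L\ell/2}S(x,z)\dd x-\eta\ell .
\end{equation}
Let $I=[(r-L\ell)^+,r]$. As $Y(r)\ge\ell/(2b)$, one of two cases occurs.
\begin{itemize}
\item $\int_{[0,r]\setminus I}S(x,r)\dd x\ge\ell/(4b)$. Then $r>L\ell$. For $z\in[r-w,r]$ we have $S(x,z)\ge S(x,r)$ and $z-L\ell/2\ge r-L\ell$. So the integral in \eqref{eq:uS} is at least $\ell/(4b)\ge2\eta\ell$.
\item $\int_IS(x,r)\dd x\ge\ell/(4b)$. Take $z\in[r+L\ell,r+L\ell+w]$. By \eqref{eq:cons}, Lemma~\ref{lem:balance} applies with $M=4L\ell$. If $\ell_0$ is large enough, it gives
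\[
4L\ell\int_IS(x,z)\dd x\ge\frac{\ell^2}{32b^2}-\Bigl(\frac b2+2\sqrt{L\ell}\Bigr)L\ell\ge\frac{\ell^2}{64b^2}.
\]
So the integral in \eqref{eq:uS} is again at least $2\eta\ell$.
\end{itemize}
In both cases $u\ge\eta\ell$ on a subinterval of $[0,r+2L\ell]$ of length $w$. Lemma~\ref{lem:growth} now yields \eqref{eq:double}.

\emph{Linear growth.} Put $\ell_1=\max(\ell_0,\delta)$. By \eqref{eq:first}, $T(\ell_1)+\ell_1\le C(1+\delta+\log^+(1/\delta))$. Now let $r$ be any rank with $r\ge\max(2T(\ell_1),4C_1\ell_1)$. Choose $k\ge0$ such that $\ell=2^k\ell_1$ satisfies $r/(8C_1)<\ell\le r/(4C_1)$. By \eqref{eq:double}, $T(\ell)\le T(\ell_1)+2C_1\ell\le r$. Lemma~\ref{lem:balance} with $I=[0,T(\ell)]$ and $z=M=r$ gives
\[
rY(r)\ge\frac12\Bigl(\frac r{8bC_1}\Bigr)^2-\Bigl(\frac b2+\sqrt r\Bigr)r .
\]
The right side is at least $cr^2$ once $r$ exceeds a constant.
\end{Proof}

\subsubsection*{Proof of Theorem~\ref{thm:threshold}(ii)}

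If the constant $c$ in the hypothesis is small and $d$ is large, Proposition~\ref{prop:linear} applies at $r=d$. So $\varphi=Y(d)/d$ is bounded below by a positive constant. Next,
\[
\beta=\frac1{d^2}\iint_{[0,d]^2}\bigl(S(x,y)S(y,x)-m(x,y)\bigr)\dd x\dd y\ge\varphi^2-\frac bd .
\]
The set $Z=\{x\le d:S(x,d)\ge\varphi/2\}$ has measure at least $\varphi d/2$. For $x,y\in Z$ and $s\le\varphi/(8d)$, inequality \eqref{eq:Flow} gives $F_s(x,y)\ge\varphi/2-2sd\ge\varphi/4$. By \eqref{eq:m}, $m\ge\varphi^3/(256d)$ on $Z^2$. The points of $Z^2$ with $|x-y|\ge\varphi d/8$ have measure at least $\varphi^2d^2/8$. Hence
\[
\Lambda_{\varphi/8}\ge\frac1{2d}\cdot\frac{\varphi^2d^2}8\cdot\frac{\varphi^3}{256d}=\frac{\varphi^5}{4096}.
\]
Finally $2\Delta\ge\varphi-\varphi^*$, and $\varphi^*\to0$ by \eqref{eq:static}. Decreasing $c$ completes the proof. \hfill$\square$

\section{Fluid limit of \texorpdfstring{$1$}{1}-matching under churn}\label{sec:fluid}

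\subsection{Main result}

In this section $b=1$, so $X=Y$. Put
\[
H_d(x,y)=\frac1d\int_0^{xd}\!\!\int_0^{yd}m(v,z)\dd z\dd v .
\]
For $x,y\le1$, this is the limiting expected fraction of peers that are in the top fraction $x$ and have a mate in the top fraction $y$. Perfect stratification corresponds to the function $\min(x,y)$. By \eqref{eq:static}, that is the limit for the stable configuration as $d\to\infty$.

Call a function $h$ on $[0,\infty)^2$ a \emph{profile} if it is continuous, symmetric and positive away from the origin, if $|x-y|\le h(x,y)\le x+y$, and if
\begin{equation}\label{eq:profile}
\frac{1+\partial_xh(x,y)}2=\sqrt{\frac x{h(x,y)}}\,\exp\Bigl(-\int_0^y\frac{\mathrm{d}z}{2h(x,z)}\Bigr)\qquad\text{for }x>0,\ y\ge0 .
\end{equation}

\begin{Thm}\label{thm:fluid}
There is exactly one profile $h$, and it satisfies $h(tx,ty)=t\,h(x,y)$ for all $t>0$. For $a\ge0$ define
\[
H^{(a)}(x,y)=\begin{cases}\min(x,y)&\text{if }\min(x,y)\le a,\\ \frac12\bigl(x+y-h(x-a,y-a)\bigr)&\text{otherwise.}\end{cases}
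\]
Take $b=1$ and either variant of churn. Let $d\to\infty$ with $\delta/d\to0$ and $\log^+(1/\delta)/d\to\alpha\in[0,\infty)$.
\begin{enumerate}
\item[(i)] The functions $H_d$ are relatively compact for locally uniform convergence. Every limit point equals $H^{(a)}$ for some $a$ with $\alpha/10\le a\le C\alpha$.
\item[(ii)] If $\alpha=0$, then $H_d\to H^{(0)}$. The fraction $\varphi$ of unmatched peers tends to $\gamma=h(1,1)/2$, and $0.15<\gamma\le1/3$.
\item[(iii)] If $\alpha=0$ and $x>0$, the probability $S(xd,yd)$ that a peer of rank $xd$ has no mate better than $yd$ tends to $G(y/x)$, where
\[
G(t)=h(1,t)^{-1/2}\exp\Bigl(-\int_0^t\frac{\mathrm{d}z}{2h(1,z)}\Bigr).
\]
We have $G(1)=(1+\gamma)/2$, and $tG(t)$ has a finite positive limit as $t\to\infty$.
\end{enumerate}
\end{Thm}

The proof uses Proposition~\ref{prop:linear} and two lemmas. The first derives a closed equation, of the flow-balance type that serves as a starting point in search models such as~\cite{bm}. The second is a comparison principle. Write
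\[
P_d(x,y)=S(xd,yd),\qquad h_d(x,y)=x+y-2H_d(x,y).
\]
Since $S(x,y)=1-\int_0^ym(x,z)\dd z$ for $b=1$, we have
\begin{equation}\label{eq:hd}
h_d(x,y)=\frac{B(xd,yd)+B(yd,xd)}d=y+\int_0^x\bigl(2P_d(v,y)-1\bigr)\dd v .
\end{equation}
The function $h_d$ is symmetric and $1$-Lipschitz in each variable. It lies between $|x-y|$ and $x+y$, and $h_d(x,x)=2X(xd)/d$.

\begin{Lem}\label{lem:closure}
Let $d\to\infty$ with $\delta/d\to0$. Uniformly on bounded sets on which $h_d$ is bounded away from $0$,
\[
d\cdot m(xd,yd)=\frac{P_d(x,y)P_d(y,x)}{h_d(x,y)}+o(1).
\]
\end{Lem}

\begin{Proof}
Consider a root of rank $x$. Let $V(t)$ be its number of available children of rank less than $y$ at time $t$, and write $B=B(x,y)$. As $b=1$, any offer from one of these children ends a spell at level $y$. Condition on everything except the rings of the root's edges after time $0$. This gives
\[
F_s(x,y)=\E\Bigl[\mathbf 1\{\text{open at level $y$ at time $0$, no churn in }(0,s]\}\,\exp\Bigl(-\int_0^sV(t)\dd t\Bigr)\Bigr].
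\]
Each $V(t)$ is Poisson with mean $B$. Using $\E|V(t)-B|\le\sqrt B$ for the first bound, and Jensen's inequality in $t$ for the second, we get
\[
\bigl|F_s(x,y)-S(x,y)e^{-sB}\bigr|\le s(\delta+\sqrt B),\qquad F_s(x,y)\le\E e^{-sV(0)}=e^{-(1-e^{-s})B}.
\]
By \eqref{eq:m},
\[
d\cdot m(xd,yd)=\int_0^\infty e^{-t/d}F_{t/d}(xd,yd)\,F_{t/d}(yd,xd)\dd t .
\]
Fix $t_0$. By the first bound and \eqref{eq:hd}, the integrand is $P_d(x,y)P_d(y,x)e^{-th_d}+o(1)$, uniformly for $t\le t_0$. By the second bound, the integral over $t>t_0$ is at most $h_d^{-1}\exp\bigl(-d(1-e^{-t_0/d})h_d\bigr)$. Let $d\to\infty$ and then $t_0\to\infty$.
\end{Proof}

\begin{Lem}\label{lem:unique}
There is at most one profile.
\end{Lem}

\begin{Proof}
Let $h$ and $g$ be profiles. Fix $\eps>0$ and put $\tilde g(x,y)=g(x-\eps,y-\eps)$ on $Q=[\eps,\infty)^2$. We show that $h>\tilde g$ on $Q$.

By \eqref{eq:profile}, $\partial_xh>-1$. So $h(\eps,y)>y-\eps=\tilde g(\eps,y)$, and by symmetry $h>\tilde g$ on the whole boundary of $Q$. Suppose that $h\le\tilde g$ somewhere, and take such a point $(x,y)$ with $x+y$ minimal. It is interior, $h=\tilde g$ there, and $h>\tilde g$ at all points of $Q$ to its left or below it. In particular $\partial_xh(x,y)\le\partial_x\tilde g(x,y)$.

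On the other hand, $h(x,z)\ge x-z$ for $z\le\eps$, and $h(x,z)>\tilde g(x,z)$ for $\eps\le z<y$. Therefore
\[
\sqrt x\,\exp\Bigl(-\int_0^y\frac{\mathrm{d}z}{2h(x,z)}\Bigr)>\sqrt{x-\eps}\,\exp\Bigl(-\int_\eps^y\frac{\mathrm{d}z}{2\tilde g(x,z)}\Bigr).
\]
By \eqref{eq:profile} this says that $\partial_xh(x,y)>\partial_x\tilde g(x,y)$, a contradiction. Letting $\eps\to0$ gives $h\ge g$, and exchanging the roles gives $h=g$.
\end{Proof}

\subsubsection*{Proof of Theorem~\ref{thm:fluid}}

Relative compactness follows from the Lipschitz bound. Pass to a subsequence along which $h_d\to g$ locally uniformly, and let $a=\sup\{x:g(x,x)=0\}$.

\emph{The stable layer.} Proposition~\ref{prop:linear} shows that $a\le C\alpha$. By \eqref{eq:wrong}, $|X(r)-X^*(r)|\le\delta e^{10r}$. With \eqref{eq:static}, this gives $g(x,x)=0$ for $x<\alpha/10$. Hence $a\ge\alpha/10$.

By continuity $g(a,a)=0$. For $x<a$, Lemma~\ref{lem:balance} with $I=[0,xd]$ and $z=M=ad$ gives $ad\,X(ad)\ge\frac12X(xd)^2-O(d^{3/2})$. So $g(x,x)=0$ for all $x\le a$, that is, $H_d(x,x)\to x$. For $y\ge x$ we have $H_d(x,x)\le H_d(x,y)\le x$. Consequently
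\begin{equation}\label{eq:frozen}
g(x,y)=|x-y|\qquad\text{whenever }\min(x,y)\le a .
\end{equation}

\emph{The equation below the layer.} Fix $x>a$. The function $g(x,\cdot)$ is continuous and positive, so Lemma~\ref{lem:closure} holds uniformly for bounded $y$. As functions of $y$, both $P_d(x,y)$ and $h_d(x,y)$ are absolutely continuous, with derivatives $-d\cdot m(xd,yd)$ and $2P_d(y,x)-1$. Put
\[
A(y)=\sqrt{h_d(x,y)}\,\exp\Bigl(\int_0^y\frac{\mathrm{d}z}{2h_d(x,z)}\Bigr).
\]
Then $A'/A=P_d(y,x)/h_d(x,y)$. By Lemma~\ref{lem:closure}, the derivative of $A(y)P_d(x,y)$ tends to $0$ uniformly for bounded $y$. The value at $y=0$ is $\sqrt x$. Hence
\begin{equation}\label{eq:Plim}
P_d(x,y)\longrightarrow\sqrt{\frac x{g(x,y)}}\,\exp\Bigl(-\int_0^y\frac{\mathrm{d}z}{2g(x,z)}\Bigr).
\end{equation}
The limit is continuous for $x>a$. By \eqref{eq:hd} and bounded convergence, it equals $(1+\partial_xg(x,y))/2$. By \eqref{eq:frozen}, $\sqrt x\exp\bigl(-\int_0^a\frac{\mathrm{d}z}{2g(x,z)}\bigr)=\sqrt{x-a}$. So $g(a+\cdot,a+\cdot)$ satisfies \eqref{eq:profile}. It is at most $x+y$ by the Lipschitz bound, and it has the other properties of a profile by the definition of $a$.

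Taking $\delta=1$ shows that a profile exists. It is unique by Lemma~\ref{lem:unique}, and this proves (i). If $h$ is a profile, then so is $h(tx,ty)/t$. Uniqueness thus gives homogeneity.

\emph{The case $\alpha=0$.} Now $a=0$, so $h_d\to h$ along the whole sequence, and $\varphi=h_d(1,1)/2\to\gamma$. By \eqref{eq:Plim} and homogeneity, $P_d(x,y)\to G(y/x)$. In particular $G$ is nonincreasing. Since $|h(1,z)-z|\le1$, the difference $\int_0^t\mathrm{d}z/h(1,z)-\log t$ converges as $t\to\infty$. So $tG(t)$ has a finite positive limit.

We have $\partial_xh=2G(y/x)-1$. Euler's identity at $(1,1)$ gives $\gamma=2G(1)-1$. Put $k(z)=h(1,z)$. The formula for $G(1)$ becomes
\begin{equation}\label{eq:gamma}
\frac{\gamma(1+\gamma)^2}2=\exp\Bigl(-\int_0^1\frac{\mathrm{d}z}{k(z)}\Bigr),\qquad 0<\gamma\le1 .
\end{equation}
The derivative $k'(z)=2G(1/z)-1$ is nondecreasing, so $k$ is convex. Also $k(0)=1$, $k(1)=2\gamma$ and $k'(1)=\gamma$. On $[0,1]$ we therefore have
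\[
\max\bigl(1-z,\ \gamma(1+z)\bigr)\le k(z)\le1-z+2\gamma z .
\]
The lower bound gives $\int_0^1\mathrm{d}z/k\le\log\frac{1+\gamma}{2\gamma}+\frac1\gamma\log(1+\gamma)$. With \eqref{eq:gamma},
\[
\log4\le\Bigl(3+\frac1\gamma\Bigr)\log(1+\gamma)\le(1+3\gamma)\Bigl(1-\frac\gamma2+\frac{\gamma^2}3\Bigr)\le1+\frac52\gamma ,
\]
so $\gamma>0.15$. The upper bound and \eqref{eq:gamma} give $(1+\gamma)^2/4\le(2\gamma)^{2\gamma/(1-2\gamma)}$, read by continuity at $\gamma=1/2$. The left side increases with $\gamma$, the right side decreases, and both equal $4/9$ at $\gamma=1/3$. So $\gamma\le1/3$. \hfill$\square$

\subsection{Observations}

Differentiating \eqref{eq:profile} in $y$ gives the local form
\[
2h\,\partial_x\partial_yh+(1+\partial_xh)(1+\partial_yh)=0 ,
\]
in which the churn rate does not appear. Churn is needed only to start the cascade near the top of the ranking. Further down, the disorder is sustained by better peers changing mates.

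The equation alone does not decide between order and disorder. The stratified function $|x-y|$ also solves it off the diagonal. Proposition~\ref{prop:linear} is what excludes that solution.

A rough numerical integration, which is not used in the proofs, suggests $\gamma\approx0.25$.

\section{Application to BitTorrent}\label{sec:bt}

In the reading of \cite{gai}, rank stands for upload capacity, the optimistic unchoke performs random initiatives, and the default client has $b=3$. Within this model, and for large $d$, our results have three consequences.

\begin{itemize}
\item In the stable configuration, longer neighbour lists make stratification arbitrarily sharp. In the running network they do not, unless sessions become exponentially long in $d$. In particular, a bound $\Delta\le A(d)\,\delta$ that is valid for all $\delta$ requires $A(d)\ge ce^{cd}$.

\item Rematching wastes capacity. In the range of Theorem~\ref{thm:threshold}(ii), a constant fraction of the peers have a free slot, against $O((\log d)/d)$ in the stable configuration.

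\item For $b=1$ and $\alpha=0$, download rates follow from $G$. Suppose that the peer at quantile $y$ uploads at rate $f(y)$, with $f$ continuous on $[0,1]$. By Theorem~\ref{thm:fluid}(iii), the expected download rate at quantile $x>0$ tends to $\int_0^1f\dd\pi_x$, where $\pi_x([0,y])=1-G(y/x)$. It depends on capacities far from $x$. The worst peer is matched with limiting probability $(1-\gamma)/2$, where \cite{gai} finds one half for the stable configuration.
\end{itemize}

These statements are asymptotic. The constant $c$ given by our proof is very small, so Theorem~\ref{thm:threshold} makes no numerical prediction for the values $d\le50$ used in \cite{gai}. The churn simulations there also use best-mate initiatives, which we have not treated. Finally, our peers switch for any improvement in a strict ranking. The clustering measured with a few bandwidth classes by Legout et al.~\cite{legout} is a different regime.

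\section{Conclusion}\label{sec:conclusion}

With a global ranking, the stable configuration is unique and is reached in polynomial time. We have shown that this does not make it a good description of a running network. Under random initiatives on large sparse Erd\H{o}s--R\'enyi graphs, it tolerates only a churn rate that is exponentially small in the mean degree. For $1$-matching, over the whole range $e^{-o(d)}\le\delta=o(d)$, it is replaced by a single self-similar law.

Several questions remain open. We have located the threshold only up to the constant in the exponent. We do not know the fluid limit for $b\ge2$, or whether best-mate initiatives behave in the same way. For protocol design, the proof points to the divergent sum in Lemma~\ref{lem:growth}, which arises because an abandoned peer accepts offers from any distance. It would be useful to know whether peers that lower their demands slowly can restore stratification.

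\end{document}
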